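# In-Trajectory Inverse Reinforcement Learning in Polynomial Time: The Price of Not Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

In-trajectory inverse reinforcement learning (IRL) infers an expert's reward, and predicts its actions, from one trajectory that is still running. For linear rewards, IRL from complete trajectories has a convex formulation. However, the likelihood of an unfinished trajectory is NP-hard to maximize, and the existing regret bounds concern a discounted loss on which a learner that never updates already has bounded regret. This paper studies the undiscounted log loss, with no ergodicity assumption. We give a polynomial-time learner whose loss on every trajectory exceeds that of exact Bayesian IRL by at most $(K+1)\log(NT)+1$. Here $T$ is the trajectory length, $N$ is the number of state-action pairs, and $K$ is the number of random transitions encountered. A second polynomial-time learner has expected regret $O(\Lambda d^3\log^3T)$ under arbitrary dynamics, where $d$ is the number of features and $\Lambda$ is the reward scale times the effective horizon. Unlimited computation achieves regret $O(d\log(\Lambda T))$. We prove that, under standard cryptographic assumptions, no polynomial-time learner can improve the constant in front of $K\log(NT)$ or the exponent of $\Lambda$.

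## 1 Introduction

IRL explains an expert's behavior by a reward function. Most methods start from finished demonstrations [2–5]. Liu and Zhu [1] pointed out that this is too late when one must react to the very trajectory being observed, for example to anticipate where an attacker is heading. They introduced in-trajectory IRL and proposed MERIT-IRL, which updates the reward after each observation.

Their guarantees do not settle whether such learning is possible. The loss at time $t$ in [1] carries the factor $\gamma^t$. With finitely many actions, a learner that keeps its initial reward forever therefore has regret and local regret bounded in $T$. Once the factor is removed, Bayesian IRL still has logarithmic regret, but its posterior is not log-concave. This leaves the main question open: how much does an efficient learner lose by having to predict before the trajectory terminates?

**Contribution statement.** We answer this question for linear rewards and known dynamics, in three parts.

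First, we give a polynomial-time learner that matches exact Bayesian IRL up to $\log(NT)$ nats at the start and $\log(NT)$ nats per random transition (Theorem 1). The bound holds on every trajectory and does not depend on the discount factor. The idea is to enlarge the model by treating every state-action pair, at every time, as a possible destination of the expert. The enlarged posterior is within a factor $NT$ of a log-concave density, although the original one is NP-hard to sample. Under deterministic dynamics this yields the optimal order of regret for long trajectories. It also recovers every identifiable linear functional of the reward (Proposition 1), which addresses the identifiability question raised in [1].

Second, for arbitrary dynamics and general state spaces, we give a learner with expected regret $O(\Lambda d^3\log^3T)$ (Theorem 2). It needs no mixing, coverage or curvature condition.

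Third, we prove that both prices are necessary (Theorem 3). If one-way functions exist, polynomial-time learners must pay $(1-\epsilon)K\log(NT)$. If pseudorandom functions of logarithmic depth exist, they must pay $\Lambda^{1-\epsilon}$. On the hard instances the reward is easy to compute after termination, and an unbounded learner predicts well before termination.

## 2 Related works

**Complete and incomplete demonstrations.** The convex formulation of maximum entropy IRL is due to Ziebart et al. [2, 3]. Its agreement with the expected log-likelihood is used in [4, 5], and we use it in Lemma 2. Schlaginhaufen and Kamgarpour [5] prove an $O(1/n)$ rate from $n$ independent complete trajectories, after a burn-in that depends on the smallest Hessian eigenvalue. They also show that random transitions make the empirical likelihood non-convex, and they leave its tractability open. Online IRL [6] updates the reward after each finished episode. Mai et al. [7] evaluate the likelihood of trajectories with missing segments. None of these works bounds the regret within one unfinished trajectory.

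**Destinations and sampling.** Predicting a partial path by averaging over destinations is a known technique [8], used there with a reward learned beforehand. Our observation is that averaging over all destinations makes the inference of the reward tractable. Log-concave sampling was used for log-loss prediction in [11, 12], where the losses are convex. Ramachandran and Amir [9] analyze a grid walk for Bayesian IRL through the approximate log-concavity of [10], under a reward bound inversely proportional to the number of states. Our second algorithm uses the same kind of walk. Its new ingredient is Lemma 2, while its statistical analysis follows that of tempered posteriors [13].

**Horizon and computation.** Log-loss imitation has horizon-free statistical guarantees [14]. Rohatgi et al. [15] find a computational dependence on the horizon under misspecification. Our lower bound holds for a correctly specified expert. It combines the encoding of circuits as Markov decision processes (MDPs) [16] with the classical use of pseudorandom functions to rule out prediction [17].

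## 3 Problem Formulation

The expert acts in a known MDP with state space $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, transition kernel $P$, initial state $s_0$ and discount factor $\gamma\in(0,1)$. Except in Lemma 2 and Theorem 2, the MDP is finite, with $N$ state-action pairs. Rewards have the form
$$r_\theta(s,a)=r_0(s,a)+\theta^\top\phi(s,a),\qquad \theta\in\Theta=[-B,B]^d,$$
where $B\ge1$, $|r_0|\le B$ and $\|\phi\|_1\le1$. Put $H=1/(1-\gamma)$ and $\Lambda=BH$. As in [1], a reward induces the soft Bellman policy $\pi_\theta(a|s)=\exp(Q_\theta(s,a)-V_\theta(s))$, where
$$Q_\theta(s,a)=r_\theta(s,a)+\gamma E[V_\theta(S')\mid s,a],\qquad V_\theta(s)=\log\sum_a e^{Q_\theta(s,a)}.$$

Fix $T\ge2$. At time $t=0,\dots,T-1$ the learner sees $s_t$, announces a distribution $\hat\pi_t$ on $\mathcal A(s_t)$, and then sees $a_t$. Define
$$\hat L_t=-\sum_{i<t}\log\hat\pi_i(a_i),\qquad L_t(\theta)=-\sum_{i<t}\log\pi_\theta(a_i|s_i),\qquad \mathrm{Reg}_t=\hat L_t-\min_{\theta\in\Theta}L_t(\theta).$$
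These quantities make sense on every trajectory allowed by $P$. If the expert follows $\pi_{\theta_E}$ for some $\theta_E\in\Theta$, we also use the expected regret
$$R_T(\theta_E)=E\sum_{t<T}\mathrm{KL}\big(\pi_{\theta_E}(\cdot|S_t)\,\|\,\hat\pi_t\big)=E[\hat L_T-L_T(\theta_E)]\le E[\mathrm{Reg}_T].$$

Exact Bayesian IRL with prior $\rho$ predicts by averaging $\pi_\theta$ over the posterior $\mu_t\propto\rho e^{-L_t}$. Its cumulative loss is $L^\rho_t=-\log\int\rho e^{-L_t}$. For uniform $\rho$, Appendix A.1 gives
$$L^\rho_t-\min_\theta L_t(\theta)\le d\log(4\Lambda T)+1.\tag{1}$$

A learner is *polynomial-time* if its running time is polynomial in $T$ and in the bit length of the instance. In particular, it depends on $B$ and $H$ only through their logarithms. As usual for sampling methods, we describe algorithms in exact arithmetic. Our recursions act on logarithms and are nonexpansive, so polynomially many bits suffice.

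**Difficulties of attaining (1).**

(i) Even under deterministic dynamics,
$$L_t(\theta)=V_\theta(s_0)+(1-\gamma)\sum_{0<i<t}V_\theta(s_i)-\sum_{i<t}r_\theta(s_i,a_i)-\gamma V_\theta(s_t).$$
Every term is convex except the last, which is concave and can be of order $\Lambda$. It is the value of the future that has not yet been observed, and it disappears when the trajectory ends in a terminal state.

(ii) Each random transition adds another concave term, which involves the values of successors that did not occur. These states may never be visited, and there is no stationary distribution to average over.

## 4 Algorithms and Theoretical Analysis

Subsection 4.1 describes the two learners. Subsection 4.2 states their guarantees, and Subsection 4.3 states the lower bounds. All proofs are in Appendix A.

### 4.1 The proposed algorithms

**Destinations.** Call a pair $(s,a)$ *deterministic* if it has a single successor, written $s^a$, and *random* otherwise. A *destination* is a triple $g=(n,x,b)$, where $0\le n<T$ and $(x,b)$ is a state-action pair. There are $G=NT$ destinations. An expert with destination $g$ must play $(x,b)$ at time $n$ and may use only deterministic pairs until then.

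Formally, let $Q^g_n$ equal $0$ at $(x,b)$ and $-\infty$ elsewhere. Let $V^g_i(s)=\log\sum_a e^{Q^g_i(s,a)}$, and for $i<n$ let
$$Q^g_i(s,a)=\begin{cases}r_\theta(s,a)+\gamma V^g_{i+1}(s^a)&\text{if }(s,a)\text{ is deterministic},\\-\infty&\text{otherwise}.\end{cases}$$
Set $\pi^g_{\theta,i}(a|s)=\exp(Q^g_i(s,a)-V^g_i(s))$ if $i\le n$ and $V^g_i(s)$ is finite. Set it to zero otherwise.

**Pinned likelihood.** Cut the observed sequence of pairs after every random pair, and call the nonempty pieces *legs*. For a leg $\sigma=(s_i,a_i)_{i=u}^n$, define
$$\ell_\theta(\sigma)=\prod_{i=u}^n\pi_\theta(a_i|s_i),\qquad \ell^g_\theta(\sigma)=\prod_{i=u}^n\pi^g_{\theta,i}(a_i|s_i),\qquad \ell^{\rm pin}_\theta(\sigma)=\ell_\theta^{(n,s_n,a_n)}(\sigma).$$
Thus the pinned likelihood takes the last observed pair as the destination. All three quantities equal $1$ for an empty sequence. Let $\mathcal E_t(\theta)$ be the product of $\ell^{\rm pin}_\theta$ over the legs of the first $t$ pairs. The *pinned posterior* is $\nu_t\propto\rho\,\mathcal E_t$.

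At time $t$, let $\sigma_t$ be the possibly empty sequence of pairs observed after the most recent random pair, or since the start if there was none. Define
$$w_t(\theta)=\sum_g\frac{\ell^g_\theta(\sigma_t)}{\ell^{\rm pin}_\theta(\sigma_t)},\qquad w_t(\theta,a)=\sum_g\frac{\ell^g_\theta(\sigma_t)}{\ell^{\rm pin}_\theta(\sigma_t)}\,\pi^g_{\theta,t}(a|s_t).$$

**Algorithm 1: Destination mixture.** *Input:* prior $\rho$ and failure probability $\delta$. For $t=0,\dots,T-1$:

1. Draw $M_1=\lceil8G^4\log(4G/\delta)\rceil$ independent samples $\theta^j$, each within total variation $1/(4G^2)$ of $\nu_t$.
2. Compute $\bar p_t(a)=\sum_jw_t(\theta^j,a)\big/\sum_jw_t(\theta^j)$.
3. Give each action $a$ the mass $\frac T{T+1}\bar p_t(a)$, spread the remaining mass uniformly over $\mathcal A(s_t)$, and announce the result as $\hat\pi_t$.

**Tempering.** When random transitions are frequent, we keep the original likelihood and raise it to a small power. Let
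$$\iota=(d+3)\log(2T),\qquad \eta=\frac1{200\Lambda\iota^2}.$$
Divide $\Theta$ into $T^d$ equal cubes, and let $\Theta_T$ be the grid of their centers. For positive weights $\omega$ on $\Theta_T$, one step of the *Metropolis walk* stays put with probability $1/2$. Otherwise it picks one of the $2d$ coordinate directions uniformly. If the neighbor $\theta'$ in that direction exists, the walk moves there with probability $\min\{1,\omega(\theta')/\omega(\theta)\}$.

**Algorithm 2: Tempered walk.** Draw $\theta_0$ uniformly from $\Theta_T$. For $t=0,\dots,T-1$:

1. Announce $\hat\pi_t=\pi_{\theta_t}(\cdot|s_t)$ and observe $a_t$.
2. Obtain $\theta_{t+1}$ from $\theta_t$ by $M_2=\lceil Cd^3T^2\log T\rceil$ Metropolis steps with weights $e^{-\eta L_{t+1}}$. Here $C$ is a sufficiently large universal constant.

### 4.2 Theoretical analysis

**Assumption 1.** The function $-\log\rho$ is convex on $\Theta$, is computable in polynomial time up to an additive constant, and has a Lipschitz constant of polynomial bit length.

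This covers the uniform prior and the prior $\rho\propto\exp(-\frac\lambda2\|\theta-\bar\theta\|_2^2)$ given by the meta-regularizer of [1].

**Lemma 1.** *For every leg $\sigma$, the function $\theta\mapsto\ell^{\rm pin}_\theta(\sigma)$ is positive and log-concave. For every $\theta$ and every destination $g$,*
$$\ell_\theta(\sigma)\le\ell^{\rm pin}_\theta(\sigma)\qquad\text{and}\qquad\ell^g_\theta(\sigma)\le\ell^{\rm pin}_\theta(\sigma).$$

So one component of the destination mixture is log-concave and dominates all the others, at every $\theta$ simultaneously. Hence $\nu_t$ is log-concave and $1\le w_t\le G$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in polynomial time, with polynomial dependence on $\log(1/\delta)$. Consider any trajectory, and let $K_t$ be the number of random pairs among its first $t$ pairs. With probability at least $1-\delta$ over the learner's randomness, for all $1\le t\le T$,*
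$$\hat L_t\le L^\rho_t+(K_t+1)\log(NT)+1.$$
*If $\rho$ is uniform, then on the same event*
$$\mathrm{Reg}_t\le d\log(4BT^2)+(K_t+1)\log(NT)+2.$$

The proof uses only the Bellman recursion of the comparator. The regret bound therefore also holds against finite-horizon soft-optimal experts with $\gamma\le1$ and arbitrary unknown terminal values, such as an expert heading for an unknown goal.

**Corollary 1.** *Under deterministic dynamics, a polynomial-time learner has $\mathrm{Reg}_T=O(d\log(\Lambda T))$ on every trajectory, with probability at least $1-\delta$.*

This is the optimal order when $T$ is large and $T\ge(d\Lambda)^2$. Indeed, take a cycle of $d$ states in which state $j$ offers the rewards $\theta_j$ and $0$. It produces $d$ independent Bernoulli sources, on which every learner has worst-case regret $\Omega(d\log(T/d))$ [20].

The pinned posterior also retains almost all the information about the reward.

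**Proposition 1.** *Suppose that the dynamics are deterministic, Assumption 1 holds, $\theta_E\sim\rho$, and the expert follows $\pi_{\theta_E}$. Then $E\,\mathrm{KL}(\mu_t\|\nu_t)\le\log N$ for every $t\ge1$. Let $\hat\theta_t$ be the mean of $\nu_t$. For each $v\in\mathbb R^d$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$|v^\top(\hat\theta_t-\theta_E)|\le\frac{6N}\delta\Big(1+\log\frac N\delta\Big)\sqrt{\mathrm{Var}_{\mu_t}(v^\top\theta)}.$$

The expected posterior variance is the smallest mean squared error of any estimator. Whenever some estimator identifies $v^\top\theta_E$ from the ongoing trajectory, $\hat\theta_t$ therefore does so at the same rate in $t$.

We now turn to arbitrary dynamics, with an expert that follows $\pi_{\theta_E}$. Define
$$k_\theta(s)=\mathrm{KL}\big(\pi_{\theta_E}(\cdot|s)\|\pi_\theta(\cdot|s)\big),\qquad D_\theta(s)=E^{\pi_{\theta_E}}\Big[\sum_{i\ge0}\gamma^ik_\theta(S_i)\,\Big|\,S_0=s\Big],$$
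$$X_t(\theta)=L_t(\theta)-L_t(\theta_E),\qquad F_t(\theta)=(1-\gamma)\sum_{i<t}D_\theta(S_i).$$
The quantity $D_\theta(s)$ measures how badly $\pi_\theta$ imitates the expert over the whole discounted future from $s$.

**Lemma 2.** *The function $F_t$ is convex, nonnegative, zero at $\theta_E$, and $2t$-Lipschitz in $\|\cdot\|_\infty$. With probability at least $1-T^{-3}$,*
$$|\eta X_t(\theta)-\eta F_t(\theta)|\le1+\eta F_t(\theta)/\iota\qquad\text{for all }t\le T\text{ and }\theta\in\Theta_T.\tag{2}$$

Thus the tempered posterior is within a constant factor of a log-concave function wherever it has non-negligible mass. The learner does not need to know that function.

**Theorem 2.** *Let $\mathcal S$ be any measurable space and $P$ any kernel. Algorithm 2 makes $\mathrm{poly}(d,T)$ evaluations of soft Bellman policies, so it is polynomial-time on finite MDPs. For every $\theta_E\in\Theta$,*
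$$R_T(\theta_E)=O(\Lambda d^3\log^3T).$$
*Moreover, for each $1\le t\le T$, with probability $1-O(1/T)$ the current reward satisfies*
$$\frac1t\sum_{i<t}D_{\theta_t}(S_i)\le\frac{400\Lambda H\iota^3}t.$$

A Bayesian average of the two learners costs at most $\log2$, so one learner attains the better of the two regret bounds.

### 4.3 Lower bounds

In [1] the learner is scored through the policy $\pi_{\theta_t}$ of its current reward. No learner of this form can achieve Theorem 1.

**Proposition 2.** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm can do any one of the following on all trajectories of all deterministic MDPs:*

1. *find, with probability at least $1/2$, a $\theta\in\Theta$ with $L_T(\theta)\le\min L_T+T$;*
2. *sample within total variation $1/2$ of $\mu_T$, for the uniform prior;*
3. *output parameters $\theta_t\in\Theta$ whose predictions $\pi_{\theta_t}(\cdot|s_t)$ have $\mathrm{Reg}_T\le T$ with probability at least $1/2$.*

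The next result applies to learners of every form.

**Theorem 3.** *Suppose one-way functions exist, and fix $\epsilon\in(0,1)$. There is a sequence of instances with $B=1$ and at most two actions per state, in which every trajectory has at most $K$ random pairs and $K\to\infty$, with the following properties.*

1. *Exact Bayesian IRL with the uniform prior has $\mathrm{Reg}_T\le K^\epsilon$ on every trajectory.*
2. *Every $\theta_E\in\{-1,1\}^d$ can be recovered in polynomial time from the complete trajectory, with probability $1-o(1)$.*
3. *For every polynomial-time learner and every sufficiently large instance, some $\theta_E\in\{-1,1\}^d$ has*
$$R_T(\theta_E)\ge(1-\epsilon)K\log(NT).$$

*If pseudorandom functions of logarithmic depth exist, the instances can be chosen so that also $R_T(\theta_E)\ge\Lambda^{1-\epsilon}$ and $d^3\log^3T\le\Lambda^\epsilon$.*

The stronger assumption follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring [19]. On these instances, Theorem 1 gives $(1+o(1))K\log(NT)$ and Theorem 2 gives $O(\Lambda^{1+\epsilon})$. So the leading constant of the first bound and the exponent of the second are both optimal.

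## 5 Conclusion

Under deterministic dynamics, an efficient learner can follow an ongoing trajectory almost as well as exact Bayesian IRL. In the worst case, each random transition costs it a further $\log(NT)$ nats, until the total reaches the value scale $\Lambda$, up to factors polynomial in $d$ and $\log T$. This cost is computational, since an unbounded learner avoids it.

## A Proof

### A.1 Notions and cited results

Lipschitz constants refer to $\|\cdot\|_\infty$. Value iteration shows that $Q_\theta(s,a)$ and $V_\theta(s)$ are convex and $H$-Lipschitz in $\theta$. Hence $\log\pi_\theta(a|s)$ is $2H$-Lipschitz. In a finite MDP, $V_\theta$ minimizes $\sum_sV(s)$ under the convex constraints
$$V(s)\ge\log\sum_a\exp\big(r_\theta(s,a)+\gamma E[V(S')\mid s,a]\big),$$
so the ellipsoid method computes it in polynomial time.

If $f$ is $c$-Lipschitz on $\Theta$, $2Bc\ge1$, and $\rho$ is uniform, then
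$$-\log\int\rho e^{-f}\le\min f+d\log(2Bc)+1.\tag{3}$$
To see this, shrink $\Theta$ toward a minimizer by the factor $1/(2Bc)$. The image has mass $(2Bc)^{-d}$, and $f\le\min f+1$ on it. Taking $c=2HT$ gives (1).

We use the following published results.

- **(F1)** [21, 22] Given an evaluation oracle for a convex $c$-Lipschitz function $f$ on $\Theta$, one can sample within total variation $\varepsilon$ of the density proportional to $e^{-f}$ in time $\mathrm{poly}(d,\log(2+Bc),1/\varepsilon)$.
- **(F2)** [22] Linear images of log-concave laws are log-concave. A log-concave law on $\mathbb R$ with standard deviation $\varsigma$ has density at most $1/\varsigma$. It puts mass at most $e^{1-x}$ farther than $x\varsigma$ from its mean.
- **(F3)** [10, 23] Let $f$ be convex on a cube of Euclidean diameter $\Delta$. Split the cube into two finite unions of boxes $U_1,U_2$ with interface $I$. Then $\int_Ie^{-f}\ge\Delta^{-1}\min_j\int_{U_j}e^{-f}$.
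- **(F4)** [24] Consider a lazy reversible finite chain with stationary law $q$ and conductance $\Phi$. Started from a law bounded by $3q$, it is within total variation $e^{-M\Phi^2/2}$ of $q$ after $M$ steps.
- **(F5)** (Ville's inequality) A nonnegative supermartingale ever exceeds $e^\iota$ times its initial value with probability at most $e^{-\iota}$.

### A.2 Proof of Lemma 1

Let $\sigma=(s_i,a_i)_{i=u}^n$. All its pairs except possibly the last are deterministic. For $V:\mathcal S\to[-\infty,\infty)$, define
$$(\mathcal BV)(s)=\log\sum_{a:\,(s,a)\text{ deterministic}}\exp\big(r_\theta(s,a)+\gamma V(s^a)\big).$$
This operator is monotone, and $\mathcal B(V+c)=\mathcal BV+\gamma c$ for constants $c$.

Write $V^{\rm pin}_i$ for the values of the destination $(n,s_n,a_n)$. Then $V^{\rm pin}_n$ is $0$ at $s_n$ and $-\infty$ elsewhere, and $V^{\rm pin}_i=\mathcal BV^{\rm pin}_{i+1}$ for $i<n$. By backward induction, each $V^{\rm pin}_i(s)$ is either identically $-\infty$ or a finite convex function of $\theta$. It is finite at $s=s_i$ for $u\le i\le n$, because the leg itself reaches the destination.

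The last factor of $\ell^{\rm pin}_\theta(\sigma)$ equals $1$. Summing the logarithms of the other factors gives
$$\log\ell^{\rm pin}_\theta(\sigma)=\sum_{u\le i<n}r_\theta(s_i,a_i)-V^{\rm pin}_u(s_u)-(1-\gamma)\sum_{u<i<n}V^{\rm pin}_i(s_i).\tag{4}$$
This is finite and concave in $\theta$.

Now let $(\ell,V_i)$ be either $(\ell_\theta(\sigma),V_\theta)$ or $(\ell^g_\theta(\sigma),V^g_i)$. We may assume $\ell>0$. In the second case this forces the time of $g$ to be at least $n$. In both cases, each $V_i(s_i)$ along the leg is finite, and $V_i\ge\mathcal BV_{i+1}$ for $i<n$.

Put $W_i=V_i-\gamma^{n-i}V_n(s_n)$. Then $W_n(s_n)=0$, so $W_n\ge V^{\rm pin}_n$. Also $W_i\ge\mathcal BW_{i+1}$. By monotonicity, $W_i\ge V^{\rm pin}_i$ for all $i\le n$. Dropping the last factor of $\ell$, which is at most $1$, we get
$$\begin{aligned}\log\ell&\le\sum_{u\le i<n}\big[r_\theta(s_i,a_i)+\gamma V_{i+1}(s_{i+1})-V_i(s_i)\big]\\&=\sum_{u\le i<n}r_\theta(s_i,a_i)-W_u(s_u)-(1-\gamma)\sum_{u<i<n}W_i(s_i).\end{aligned}$$
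The equality holds because each bracket is unchanged when $V$ is replaced by $W$. The coefficients of the $W_i$ are nonpositive, so the last expression is at most (4). ∎

### A.3 Proof of Theorem 1 and Corollary 1

**Step (i): the ideal prediction.** Define
$$Z_t=\frac1G\int\rho\,\mathcal E_t\,w_t,\qquad Z_t^+=\frac1G\int\rho\,\mathcal E_t\,w_t(\cdot,a_t),\qquad p_t(a)=\frac{E_{\nu_t}w_t(\theta,a)}{E_{\nu_t}w_t(\theta)}.$$
Then $Z_0=1$ and $p_t(a_t)=Z_t^+/Z_t$.

Write $\mathcal E_t=C_t\,\ell^{\rm pin}_\theta(\sigma_t)$, where $C_t$ is the product over the legs that have already ended in a random pair. Let $\sigma^+_t$ be $\sigma_t$ followed by $(s_t,a_t)$. Then
$$Z_t=\frac1G\int\rho\,C_t\sum_g\ell^g_\theta(\sigma_t),\qquad Z^+_t=\frac1G\int\rho\,C_t\sum_g\ell^g_\theta(\sigma^+_t)\ge\frac1G\int\rho\,\mathcal E_{t+1}.$$
The inequality keeps only the term $g=(t,s_t,a_t)$.

If $(s_t,a_t)$ is deterministic, then $Z_{t+1}=Z^+_t$. If it is random, then $\sigma_{t+1}$ is empty, and $Z_{t+1}=\int\rho\,\mathcal E_{t+1}\le GZ^+_t$. Therefore
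$$\prod_{i<t}p_i(a_i)=Z^+_{t-1}\prod_{i<t-1}\frac{Z^+_i}{Z_{i+1}}\ge G^{-K_t-1}\int\rho\,\mathcal E_t.\tag{5}$$

**Step (ii): the computed prediction.** The finite entries of $Q^g_i$ and $V^g_i$ are $T$-Lipschitz in $\theta$, by backward induction. So $-\log\mathcal E_t$ is $2T^2$-Lipschitz, and it is convex by Lemma 1. This function and the weights are computed by at most $G$ recursions of length at most $T$. By (F1), the algorithm runs in polynomial time.

Lemma 1 gives $1\le w_t\le G$, and $\sum_aw_t(\theta,a)\le w_t(\theta)$. The algorithm forms at most $T(N+1)\le2G$ sample averages. The sampler biases each by at most $1/(4G)$. By Hoeffding's inequality, each deviates from its mean by more than $1/(4G)$ with probability at most $2e^{-M_1/(8G^4)}\le\delta/(2G)$.

So with probability at least $1-\delta$, all averages are accurate to $1/(2G)$. The denominators are at least $1$ and the ratios are at most $1$, so $|\bar p_t(a)-p_t(a)|\le1/G$. The mass spread in line 3 is at least $1/(T+1)$. Hence
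$$\hat\pi_t(a)\ge\frac T{T+1}\Big(\bar p_t(a)+\frac1G\Big)\ge\frac T{T+1}\,p_t(a).$$
Since $T\log(1+1/T)\le1$, inequality (5) gives
$$\hat L_t\le-\log\int\rho\,\mathcal E_t+(K_t+1)\log G+1.$$
Lemma 1 gives $\mathcal E_t\ge e^{-L_t}$, which proves the first bound. Applying (3) to $-\log\mathcal E_t$ proves the second.

**The corollary.** If $N\le(4\Lambda T)^d$, use Theorem 1 with $K_T=0$. Otherwise, divide $\Theta$ into $\lceil2\Lambda T\rceil^d\le N$ equal cubes. Run exact Bayesian prediction with the uniform prior on their centers, by enumeration. Some center has loss at most $\min L_T+1$, so the regret is at most $d\log(4\Lambda T)+1$. ∎

### A.4 Proof of Proposition 1

The first $t$ pairs form a single leg $\sigma$, which has probability $m(\sigma)=\int\rho\,\ell_\theta(\sigma)$. Put $Y=\int\rho\,\ell^{\rm pin}_\theta(\sigma)\big/m(\sigma)$. Lemma 1 gives $\mu_t\le Y\nu_t$ pointwise.

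Legs with the same last pair are pinned to the same destination, so their pinned likelihoods sum to at most $1$. There are at most $N$ last pairs, and hence $E[Y]\le N$. Jensen's inequality gives $E\,\mathrm{KL}(\mu_t\|\nu_t)\le E\log Y\le\log N$.

Let $v\ne0$, and let $\varsigma_\mu,\varsigma_\nu$ be the standard deviations of $v^\top\theta$ under $\mu_t,\nu_t$. By Chebyshev's inequality, some interval of length $4\varsigma_\mu$ has mass at least $3/4$ under $\mu_t$. By (F2), it has mass at most $4\varsigma_\mu/\varsigma_\nu$ under $\nu_t$. So $\varsigma_\nu\le6Y\varsigma_\mu$. By Markov's inequality, $Y\le N/\delta$ with probability at least $1-\delta$.

Given $\sigma$, the law of $\theta_E$ is $\mu_t$. Thus (F2) gives
$$\Pr\big(|v^\top(\theta_E-\hat\theta_t)|>x\varsigma_\nu\big)\le E[Y]\,e^{1-x}\le Ne^{1-x}.$$
Take $x=1+\log(N/\delta)$ and combine the two events. ∎

### A.5 Proof of Lemma 2

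**Convexity.** We have $-\log\pi_\theta(a|s)=V_\theta(s)-r_\theta(s,a)-\gamma E[V_\theta(S')\mid s,a]$. Take the expected discounted sum along the expert's trajectory from $s$, and subtract the same identity for $\theta_E$. This gives
$$D_\theta(s)=V_\theta(s)-V_{\theta_E}(s)-(\theta-\theta_E)^\top E^{\pi_{\theta_E}}\Big[\sum_i\gamma^i\phi(S_i,A_i)\,\Big|\,S_0=s\Big].$$
So $D_\theta(s)$ is convex, $2H$-Lipschitz and zero at $\theta_E$. It is nonnegative by definition. The stated properties of $F_t$ follow. With $b=4\Lambda$, we also have $0\le D_\theta\le b$.

**Notation.** Fix $\theta$. Let $E_i$ denote expectation given the history up to $S_i$. Write
$$\xi_i=\log\frac{\pi_{\theta_E}(A_i|S_i)}{\pi_\theta(A_i|S_i)},\qquad k_i=k_\theta(S_i),\qquad f_i=(1-\gamma)D_\theta(S_i),\qquad Y_t=\sum_{i<t}k_i.$$
Then $X_t=\sum_{i<t}\xi_i$ and $F_t=\sum_{i<t}f_i$. Put $\varepsilon=1/(5\iota)$, $\alpha=\varepsilon/(2b)$ and $c=b\iota/\varepsilon$.

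**Step (i): $X_t$ is close to $Y_t$.** We have $|\xi_i|\le b$, $E_i\xi_i=k_i$ and $E_ie^{-\xi_i}=1$. The inequality $e^{-x}-1+x\ge x^2/(2+|x|)$ gives $E_i\xi_i^2\le(2+b)k_i\le2bk_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E_ie^{u\xi_i}\le1+(u+2bu^2)k_i\qquad\text{for }|u|\le1/b.\tag{6}$$
Thus $\exp(\pm\alpha(X_t-Y_t)-\alpha\varepsilon Y_t)$ are supermartingales. By (F5), with probability at least $1-2e^{-\iota}$,
$$|X_t-Y_t|\le\varepsilon Y_t+2c\qquad\text{for all }t.\tag{7}$$

**Step (ii): $Y_t$ is close to $F_t$.** For $u=\pm\alpha$, let $U_i=1+u\gamma D_\theta(S_i)$. Then $|U_i-1|\le\varepsilon/2$ and $|1/U_i-1|\le\varepsilon$. The identity $D_\theta(S_i)=k_i+\gamma E_iD_\theta(S_{i+1})$ gives
$$E_iU_{i+1}=U_i+u(f_i-k_i)\le U_i\exp\big(u(f_i-k_i)/U_i\big).$$
Hence $U_t\exp(\sum_{i<t}u(k_i-f_i)/U_i)$ is a nonnegative supermartingale. By (F5), with probability at least $1-e^{-\iota}$, for all $t$,
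$$u(Y_t-F_t)-\alpha\varepsilon(Y_t+F_t)\le\sum_{i<t}\frac{u(k_i-f_i)}{U_i}\le\iota+\log\frac{U_0}{U_t}\le2\iota.$$
Using both signs of $u$, we obtain
$$|Y_t-F_t|\le\varepsilon(Y_t+F_t)+4c.\tag{8}$$

Since $\varepsilon\le1/3$, inequality (8) implies $Y_t\le2F_t+6c$. Adding (7) and (8) now gives
$$|X_t-F_t|\le5\varepsilon F_t+10c=F_t/\iota+1/\eta.$$
A union bound over $\Theta_T$ gives failure probability at most $4T^de^{-\iota}\le T^{-3}$. ∎

### A.6 Proof of Theorem 2

Let $q_t$ be the law on $\Theta_T$ proportional to $e^{-\eta L_t}$, or equivalently to $e^{-\eta X_t}$. Let $\theta^\circ$ be a grid point within distance $B/T$ of $\theta_E$. The Lipschitz bounds give $\eta X_t(\theta^\circ)\le2\eta\Lambda\le1$ and $\eta F_t(\theta^\circ)\le1$.

**Step (i): the walk tracks $q_t$.** Condition on a trajectory satisfying (2). The learner's randomness is independent of the trajectory. Fix $t\ge1$ and define comparison weights on the grid:
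$$\tilde\omega(\theta)=\begin{cases}e^{-\eta X_t(\theta)}&\text{if }\eta F_t(\theta)\le3\iota,\\e^{-\eta F_t(\theta)}&\text{otherwise}.\end{cases}$$
Let $\tilde q\propto\tilde\omega$. The function $\eta F_t$ changes by at most $4\eta B\le1$ over a distance $2B/T$. Together with (2), this shows that $\tilde\omega(\theta)$ is within a factor $e^5$ of $e^{-\eta F_t}$ on the whole closed cube centered at $\theta$.

For $A\subset\Theta_T$, apply (F3) to the union of the cubes centered in $A$. The cubes have side $2B/T$, and $\Theta$ has diameter $2B\sqrt d$. Hence
$$\sum_{\substack{\theta\in A,\ \theta'\notin A\\\text{neighbors}}}\min\{\tilde\omega(\theta),\tilde\omega(\theta')\}\ge\frac{e^{-10}}{T\sqrt d}\min\{\tilde\omega(A),\tilde\omega(A^c)\}.$$
So the Metropolis walk for $\tilde\omega$ has conductance at least $e^{-10}/(4d^{3/2}T)$. By (F4), for large $C$, $M_2$ steps take any law bounded by $3\tilde q$ to within $T^{-2}$ of $\tilde q$.

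We transfer this to the actual walk. Let $\mathcal D_t=\{\theta\in\Theta_T:\eta F_t(\theta)>2\iota\}$. On $\mathcal D_t$, both $e^{-\eta X_t}$ and $\tilde\omega$ are at most $e^{3-2\iota}$, by (2). At $\theta^\circ$, both are at least $e^{-1}$. Therefore
$$q_t(\mathcal D_t),\ \tilde q(\mathcal D_t)\le\beta:=T^de^{4-2\iota}\le4^{-d}T^{-7}.$$
The two weights agree at all points outside $\mathcal D_t$ and at their neighbors. Thus $q_t$ and $\tilde q$ are within total variation $\beta$, and the two walks have the same transitions from every point outside $\mathcal D_t$.

Since $|X_t-X_{t-1}|\le4\Lambda$, we have $q_{t-1}\le e^{8\eta\Lambda}q_t\le2q_t$. Let $q'$ be $q_{t-1}$ conditioned to avoid $\mathcal D_t$. It is within $2\beta$ of $q_{t-1}$, and
$$q'\le\frac{2\tilde q}{(1-2\beta)(1-\beta)}\le3\tilde q.$$
The comparison walk started from $q'$ has law at most $3\tilde q$ at every step. So it enters $\mathcal D_t$ within $M_2$ steps with probability at most $3M_2\beta$. Until then it can be coupled to coincide with the actual walk.

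Consequently, the actual walk started from $q_{t-1}$ ends within
$$2\beta+3M_2\beta+T^{-2}+\beta=O(T^{-2})$$
of $q_t$. Markov kernels do not increase total variation, and $\theta_0\sim q_0$. By induction, the law of $\theta_t$ is within $O(1/T)$ of $q_t$ for all $t\le T$.

In particular, $\theta_t\notin\mathcal D_t$ with probability $1-O(1/T)$. This means $F_t(\theta_t)\le2\iota/\eta=400\Lambda\iota^3$, which is the second claim of the theorem.

**Step (ii): the regret.** Let $W_t=\sum_{\theta\in\Theta_T}e^{-\eta X_t(\theta)}$. By $\log x\le x-1$ and (6) with $u=-\eta$,
$$E_t\log\frac{W_{t+1}}{W_t}\le-\frac\eta2\,E_{\theta\sim q_t}k_\theta(S_t).$$
We have $W_0=T^d$ and $W_T\ge e^{-\eta X_T(\theta^\circ)}\ge e^{-1}$. Summing over $t$ gives
$$E\sum_{t<T}E_{\theta\sim q_t}k_\theta(S_t)\le\frac2\eta(d\log T+1)\le400\Lambda\iota^3.$$
Finally, $0\le k_\theta\le4\Lambda$. By Step (i) and Lemma 2, replacing $q_t$ with the law of $\theta_t$ adds $O(\Lambda)$ in total. ∎

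### A.7 Proof of Proposition 2

Take a satisfiable 3-CNF formula with $d$ variables and $m$ clauses. Let $T=\max\{d,m,10\}$, $\gamma=1-1/(4T)$, $\kappa=8T$ and $B=16T\kappa$. Then $\gamma^{2T}\ge1/2$.

**The instance.** The MDP starts at $x_0$ and has two lanes, $x_0,\dots,x_T$ and $y_1,\dots,y_T$.

- For $t<T$, state $x_t$ offers *continue*, with reward $-\kappa$ and successor $x_{t+1}$. It also offers *exit*, with reward $0$ and successor $y_{t+1}$.
- For $t<T$, state $y_t$ leads to $y_{t+1}$ with reward $0$.
- State $x_T$ starts a chain with one step per clause. Each literal of the clause is an action. Its reward is $\theta_j$ if the literal is variable $j$, and $-\theta_j$ if it is the negation.
- State $y_T$ starts a chain of $m$ forced steps with rewards $3B/4,B,\dots,B$.

Both chains end in an absorbing state with one action and reward $0$. The observed trajectory continues $T$ times.

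**Values.** Call $\theta$ *good* if the assignment $(\mathbf 1\{\theta_j>0\})_j$ satisfies the formula. Let $U$ be the optimal value without entropy, and let $\Gamma=\sum_{j<m}\gamma^j$. Then $U(y_T)=B\Gamma-B/4$.

If $\theta$ is not good, some clause offers no positive reward, so $U(x_T)\le B\Gamma-B/2$. By backward induction, $U(x_t)\le U(y_t)$ for $t\ge1$. So exit beats continue by at least $\kappa$ at every $x_t$ with $t<T$.

If $\theta$ is a good vertex of $\Theta$, then $U(x_T)=B\Gamma$. Continue then beats exit by at least $\gamma^TB/4-\kappa T\ge\kappa$.

Entropy increases each action value by between $0$ and $T\log2+m\log3\le2T$. So the soft gaps are at least $6T$ in both cases. A good vertex has $L_T\le Te^{-6T}\le1$. A parameter that is not good loses at least $6T$ at every step.

**Conclusion.** An algorithm for task 1 or task 3 must output a good parameter whenever it succeeds. For task 2, inequality (1) bounds the posterior mass of the parameters that are not good by $e^{2-6T^2}(2048T^4)^d\le1/4$. In each case we find a satisfying assignment with probability at least $1/4$, so $\mathsf{NP}=\mathsf{RP}$. ∎

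### A.8 Proof of Theorem 3

One-way functions give a pseudorandom family of Boolean functions $f_z$ with keys $z\in\{0,1\}^d$ [17, 18]. For a random key, no polynomial-time algorithm with oracle access distinguishes $f_z$ from a uniformly random function with non-negligible advantage. We use inputs $(i,j)$ of $O(\log d)$ bits.

For each $(i,j)$ and each bit $y$, one can efficiently build a circuit $C_{i,j,y}$ in the variables $z$ that is true exactly when $f_z(i,j)=y$. By De Morgan's laws, we may take it to consist of binary AND and OR gates, with literals and constants as inputs. Its size is at most $d^c$ and its depth is at most $h\le d^c$, for a constant $c\ge1$. Under the stronger assumption, $h\le c'\log_2d$ for a constant $c'$.

Let $c_1$ be a large integer depending on $\epsilon,c,c'$, and let $c_2=\lceil4/\epsilon\rceil$. Set
$$J=d^{c_1},\quad m=\lceil c_2\log_2J\rceil,\quad p=\frac1{dJ},\quad\delta=\frac1{dJm},\quad H=\Big\lceil2^{h+1}\Big(h+\frac mp\log\frac1\delta\Big)\Big\rceil.$$
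Take $B=1$ and $\gamma=1-1/H$. For large $d$ we have $H\ge2(m+h+1)$, so $\gamma^{m+h+1}\ge1/2$. The key $z$ corresponds to the parameter $\theta^z$ with $\theta^z_l=2z_l-1$.

**The instance.** The MDP has three parts, and all unspecified rewards are zero.

- *Rounds.* Round $i\in\{1,\dots,J\}$ is a binary tree of depth $m$, in which the expert chooses bits $y_1,\dots,y_m$ by deterministic actions. Each leaf has one action. With probability $1-p$ it leads to the next round. For each $j$, with probability $p/m$ it leads to the output gate of $C_{i,j,y_j}$. The initial state is the root of round $1$.
- *Circuits.* At an OR gate, the expert chooses one of the two inputs. At an AND gate, a single action leads to a uniformly random input. A literal is an absorbing state with one action. Its reward is $(\theta_l-1)/2$ for $z_l$ and $(-\theta_l-1)/2$ for $\neg z_l$. Constants are treated likewise, with reward $0$ for true and $-1$ for false.
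- *Final chain.* Round $J$ is followed by a chain of $d^2$ steps and an absorbing state. For each $l$, exactly $d$ of these steps offer two actions with rewards $\theta_l$ and $-\theta_l$ and a common successor.

Let $T=J(m+1)+d^2$. The instance does not depend on $z$ and can be built in time $\mathrm{poly}(d)$. Every trajectory has at most $K=J+h=(1+o(1))J$ random pairs. Also $N=O(J2^m)$ and $T=O(Jm)$. So for large $d$,
$$\log(NT)\le m\log2+3\log J\le(1+3/c_2)\,m\log2.\tag{9}$$
By (1), the Bayesian regret is at most $d\log(4HT)+1\le d^{c+2}\le K^\epsilon$. This proves property 1.

**Step (i): the expert spells out $f_z$.** Fix $\theta_E=\theta^z$. We claim that a circuit node of height at most $n$ has soft value
$$V\in[0,n]\ \text{ if it is true},\qquad V\le n-(\gamma/2)^nH\ \text{ if it is false}.$$
The inputs have values $0$ and $-H$. An AND gate has $V=\gamma(V_1+V_2)/2$. An OR gate has $0\le V-\gamma\max\{V_1,V_2\}\le\log2$. The claim follows by induction on $n$.

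The leaf $y$ of round $i$ has value
$$\gamma(1-p)V(\text{next})+\frac{\gamma p}m\sum_{j=1}^mV(C_{i,j,y_j}),$$
where the first term does not depend on $y$. At the decision on bit $j$, corresponding leaves of the two subtrees therefore differ by a constant. Each soft Bellman step multiplies a constant shift by $\gamma$. So the log-odds in favor of the bit $f_z(i,j)$ are at least
$$\gamma^{m+1}\frac pm\big((\gamma/2)^hH-h\big)\ge\frac pm\big(2^{-h-1}H-h\big)\ge\log\frac1\delta.$$
Thus each bit is wrong with probability at most $\delta$.

Call the trajectory *ideal* if it completes all rounds, never enters a circuit, and has no wrong bit. This has probability at least $1-Jp-Jm\delta=1-2/d$. In the final chain, the expert takes the positive reward with probability $e/(e+e^{-1})>0.8$, independently at each step. Majority votes recover $\theta^z$ with probability $1-o(1)$. This proves property 2.

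**Step (ii): the bits cannot be predicted.** Fix a polynomial-time learner. Let $q_{ij}$ be the probability it assigns to the correct bit at position $(i,j)$ of the ideal trajectory.

Consider the following test, which has oracle access to a Boolean function. It picks $(i,j)$ uniformly and queries all earlier positions. It runs the learner on the resulting ideal prefix and draws a bit from its prediction. It accepts if this bit equals the oracle's value at $(i,j)$.

The test runs in time $\mathrm{poly}(d)$, and it accepts a uniformly random function with probability exactly $1/2$. Hence the average of $q_{ij}$ over the position, the key and the learner's randomness is at most $1/2+o(1)$. By Jensen's inequality, the average of $\log(1/q_{ij})$ is at least $\log2-o(1)$.

At position $(i,j)$, the divergence from the expert's action law to the prediction is at least $(1-\delta)\log(1/q_{ij})-\mathrm{Ent}(\delta)$, where $\mathrm{Ent}$ is the binary entropy. All terms of $R_T$ are nonnegative, so we may keep only these positions of the ideal trajectory. The trajectory is independent of the learner's randomness. Therefore
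$$E_zR_T(\theta^z)\ge(1-o(1))\,Jm\log2.$$
Some key attains at least this average. By (9) and $3/c_2<\epsilon$, the right side is at least $(1-\epsilon)K\log(NT)$ for large $d$. This proves property 3.

Finally, suppose $h\le c'\log_2d$. Then $J\le\Lambda=H\le d^{c'+2}J$ for large $d$. For large $c_1$, the same key has $R_T(\theta^z)\ge J\ge\Lambda^{1-\epsilon}$, and $d^3\log^3T\le d^4\le\Lambda^\epsilon$. ∎

## B Limitations

The results assume linear rewards and known dynamics. The running times are polynomials of high degree, whereas MERIT-IRL takes one gradient step per observation, and we report no experiments. Theorem 1 needs a finite state space. Theorem 2 needs a soft-optimal expert, and we do not claim that its factor $d^3\log^3T$ is optimal. Proposition 1 is a Bayesian statement and loses a factor of about $N$. The lower bounds are worst-case and rest on the stated complexity assumptions.
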